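# Almost everywhere convergence of a locally proper circumcentered method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the circumcentered method induced by the projectors onto the facet hyperplanes of a simplex in $\mathbb R^n$. The circumcenter mapping is proper over the interior of the simplex, where the method converges quadratically to the incenter. For every triangle, it is also proper over an open set of full measure, on which the method converges to the incenter or an excenter. In every dimension $n\ge3$ this fails: an open set of simplices has attracting cycles. As a consequence, De Leo's conjecture on the almost everywhere convergence of Newton's method holds for quadratic maps of the plane with four zeros in nonconvex position, and is false in general.

## 1 Introduction

In all that follows,
$$\boxed{\mathcal H=\mathbb R^n,\qquad n\ge2,\qquad m:=n+1,\qquad \mathrm I:=\{1,\dots,m\}.}$$
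The *circumcenter* of a finite set $K\subseteq\mathcal H$ is the point of $\operatorname{aff}K$ equidistant from all points of $K$, if there is one [4]. A finite set $\mathcal S$ of operators induces the *circumcenter mapping* $CC_{\mathcal S}$, which sends $x$ to the circumcenter of $\{Sx:S\in\mathcal S\}$ [5]. This mapping is *proper over* $\mathcal D$ if it is defined on $\mathcal D$ and maps $\mathcal D$ into itself [13]. Its iteration is the *circumcentered method*.

Behling, Bello-Cruz and Santos introduced such methods in [6]. For reflectors in intersecting hyperplanes, they proved one-step convergence from generic points [7]. Ouyang [13] studied finite convergence and local properness. Her Proposition 3.11 shows that, for intersecting hyperplanes, the mapping induced by $\{\mathrm{Id},\mathrm P_{H_1},\dots,\mathrm P_{H_m}\}$ is proper over the set of equidistant points. Her Example 3.7 also considers projectors without the identity.

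We drop both the identity and the common point. Let $H_1,\dots,H_m$ be the facet hyperplanes of a simplex, and set
$$\boxed{\mathcal S:=\{\mathrm P_{H_1},\dots,\mathrm P_{H_m}\}.}$$
The equidistant points, which we call *centers*, are now fixed points. For a triangle they are the incenter and the three excenters. The mapping is then undefined on the circumcircle away from the vertices, by the Wallace–Simson theorem. Our question is this: *is $CC_{\mathcal S}$ proper over a set of full measure on which the method finds a center?*

For a triangle, a single step is classical: the center of the pedal circle of $x$ is the midpoint of $x$ and its isogonal conjugate [11]. We have not found the iteration in the literature. It turns out to be Newton's method for a quadratic system with real solutions.

In one variable, Barna's theorem [3] gives almost everywhere convergence of Newton's method for polynomials with only real zeros. De Leo [8], [9, Conjecture 2(3)] conjectured the planar analogue: if the components of a polynomial map have degrees $d_1,d_2$ with $d_1d_2\ge3$, and the map has $d_1d_2$ distinct real zeros, then their basins have full measure. He proved this for generic maps with one affine component, and gave numerical evidence for two quadratic components. The complex dynamics of two quadratic equations was studied by Hubbard and Papadopol [10].

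We prove three results.

- **R1:** For every triangle, the method is well defined and converges to a center from almost every point (Theorem 4.4). In every dimension it does so from all interior points of the simplex (Proposition 3.1).
- **R2:** For every $n\ge3$, an open set of simplices has an attracting cycle (Theorem 5.3).
- **R3:** De Leo's conjecture holds for all quadratic maps with four zeros in nonconvex position. It fails for an open set of quadratic maps with four zeros in convex position (Corollaries 4.6 and 5.4).

Section 2 identifies the method with Newton's method. Sections 3, 4 and 5 treat interior points, triangles and higher dimensions, respectively. Two computational proofs are deferred to the Appendix.

As for notation, write $H_i=\{y_i=0\}$, where $y_i(x):=\langle x,u_i\rangle-\eta_i$ and $\|u_i\|=1$. The $H_i$ bound a simplex exactly when the $u_i$ span $\mathcal H$ and there are nonzero $w_i$ with
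$$\sum_{i\in\mathrm I}w_iy_i\equiv1 .$$
In particular, $\sum w_iu_i=0$. Reversing normals, we may arrange that all $w_i>0$. When $m=3$, the indices $i,j,k$ in a formula are distinct. "Almost every" refers to Lebesgue measure.

## 2 Auxiliary results

### Circumcenters of projections

For $w\in(\mathbb R\smallsetminus\{0\})^m$, set
$$\Pi_w:=\Big\{y\in\mathbb R^m:\sum w_iy_i=1\Big\},\qquad D_w(y):=\sum_iw_i\prod_{j\ne i}y_j .$$
Given $y\in\Pi_w$, consider the linear system
$$2y_ic_i-y_i^2=\lambda\quad(i\in\mathrm I),\qquad \sum w_ic_i=1 \tag{2.1}$$
in the unknowns $(c,\lambda)$. Its determinant is $\pm2^{m-1}D_w(y)$. If this is nonzero, the solution is
$$c_i=\frac12\Big(y_i+\frac{\prod_{j\ne i}y_j}{D_w(y)}\Big),\qquad \lambda=\frac{\prod_jy_j}{D_w(y)}, \tag{2.2}$$
and we write $N_w(y):=c$. Since (2.1) linearizes the equations $y_1^2=\dots=y_m^2$ on $\Pi_w$, the map $N_w$ is their Newton map.

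We identify $\mathcal H$ with $\Pi_w$ through $x\mapsto(y_i(x))_{i\in\mathrm I}$.

**Proposition 2.1.** *On $\{D_w\ne0\}$, the mapping $CC_{\mathcal S}$ is defined and equals $N_w$.*

*Proof.* Since $\mathrm P_{H_i}x=x-y_i(x)u_i$,
$$\|z-\mathrm P_{H_i}x\|^2=\|z-x\|^2+2y_i(x)y_i(z)-y_i(x)^2 .$$
By (2.1), $N_w(x)$ is therefore the only point of $\mathcal H$ equidistant from the projections. Uniqueness forces the projections to span $\mathcal H$ affinely, so this point is their circumcenter. ∎

### Newton maps of the plane

The Newton map $N_F(z):=z-F'(z)^{-1}F(z)$ commutes with affine changes of variable. It is unchanged by invertible linear combinations of the components of $F$, and its derivative vanishes at simple zeros.

**Lemma 2.2.** *Let $F:\mathbb R^2\to\mathbb R^2$ have components of degree at most two and exactly four zeros. Then no three zeros are collinear, and $N_F$ depends only on the zeros.*

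*Proof.* A quadratic that vanishes at three points of a line vanishes on the whole line. So no three zeros are collinear, and the quadratics vanishing at all four form a two-dimensional space. The components of $F$ are a basis of this space, because a single quadratic cannot have exactly four zeros. ∎

## 3 Local properness over the simplex

**Proposition 3.1.** *Let all $w_i>0$, and let $\mathcal D:=\{y_1>0,\dots,y_m>0\}$ be the open simplex. Then $CC_{\mathcal S}$ is proper over $\mathcal D$. Moreover, the function*
$$\gamma:=\frac{\max_i y_i-\min_i y_i}{\max_i y_i+\min_i y_i}$$
*satisfies $\gamma(CC_{\mathcal S}x)\le\gamma(x)^2$ on $\mathcal D$. Consequently, the method converges quadratically to the incenter from every point of $\mathcal D$.*

*Proof.* On $\mathcal D$ we have $D_w>0$, $\lambda>0$ and $c_i=\frac12(y_i+\lambda/y_i)>0$. From $\sum w_i(y_i-\lambda/y_i)=0$ we get $\min y_i\le\sqrt\lambda\le\max y_i$. With $q:=\max y_i/\min y_i$, it follows that
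$$\sqrt\lambda\le c_i\le\tfrac12(q+q^{-1})\sqrt\lambda .$$
This gives $\gamma(c)\le\big(\frac{q-1}{q+1}\big)^2=\gamma(y)^2$. ∎

## 4 Almost everywhere convergence in the plane

In this section $n=2$ and all $w_i>0$. The $w_i$ are proportional to the side lengths. Write $D:=D_w$ and $T:=N_w$, and set
$$h(x):=x-Tx,\qquad x^*:=2Tx-x,\qquad \Delta:=\prod_{i<j}(y_i^2-y_j^2).$$
By (2.2), $y_i(x^*)=y_jy_k/D$. Hence $Dh$ is a polynomial vector field that vanishes at the vertices. The set $\{\Delta=0\}$ is the union of the six angle bisectors.

The fixed points of $T$ are the four centers. At a center, $\sum w_i/y_i=1/y_1^2\neq0$, so $D\ne0$ and $T'=0$.

For $v\in\mathbb R^2$, put $\hat v:=(\langle v,u_i\rangle)_{i\in\mathrm I}$. When $x$ is given, $y_i$, $c_i$ and $h_i$ denote $y_i(x)$, $y_i(Tx)$ and $\langle h(x),u_i\rangle$. Then (2.1) reads
$$y_i=c_i+h_i,\qquad c_i^2-h_i^2=\lambda . \tag{4.1}$$

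### An expanded density

**Lemma 4.1.**

1. *There is $\alpha\ne0$ such that $D(\hat v)=\alpha\|v\|^2$ for all $v\in\mathbb R^2$.*
2. *Every point has at most two preimages under $T$.*
3. *$\det T'(x)=\alpha\|h(x)\|^2/D(x)$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. For all indices $p,q$,
$$2\langle v,u_p\rangle\langle v,u_q\rangle=\operatorname{Re}(\bar v^2u_pu_q)+|v|^2\langle u_p,u_q\rangle. \tag{4.2}$$

(1): We have $\sum w_iu_ju_k=u_1u_2u_3\overline{\sum w_iu_i}=0$, so (4.2) gives the formula. Taking $0\ne v\perp u_1$ shows that $\alpha\ne0$.

(2): By (4.1) and (4.2), $\operatorname{Re}\big(\bar h^2(u_i^2-u_3^2)\big)=2(c_i^2-c_3^2)$ for $i=1,2$. The $u_i^2$ are three distinct points of a circle, so they are not collinear. Thus $Tx$ determines $h^2$, and $x=Tx+h$.

(3): For $a\in\mathbb R^3$, define $\Lambda_av:=(a_i\hat v_i-a_3\hat v_3)_{i=1,2}$. Differentiating (2.1) gives $\Lambda_yT'(x)=\Lambda_{\hat h}$. The vector $(\det(u_2,u_3),\det(u_3,u_1),\det(u_1,u_2))$ is a nonzero multiple of $w$, so $\det\Lambda_a$ is a fixed nonzero multiple of $D(a)$. Hence $\det T'(x)=D(\hat h)/D(y)$, and (1) applies. ∎

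By (3), preimages of null sets under $T$ are null. In particular, almost every orbit stays in $\{D\ne0\}$ forever.

The key to the planar case is the following identity. We found it by pushing forward logarithmic forms with poles on the bisectors, an idea familiar from [2]. The Appendix gives a direct proof.

**Lemma 4.2.** *For almost every $x$, the vectors $h(x)$ and $h(Tx)$ are linearly independent, and*
$$\frac{D(Tx)\,\langle h(Tx),h(x)\rangle}{\Delta(Tx)}\,\det T'(x)=2\,\frac{D(x)\,\|h(x)\|^2}{\Delta(x)} .$$

Set
$$\rho:=\frac{\|Dh\|}{|\Delta|},$$
and let $\theta(x)$ be the absolute cosine of the angle between $h(x)$ and $h(Tx)$. Lemma 4.2 says that, almost everywhere,
$$0<\theta<1,\qquad (\rho\circ T)\,|\det T'|=2\rho/\theta. \tag{4.3}$$
So $T$ expands the measure $\rho\,dx$ by more than $2$, although it is at most two-to-one. We exploit this by the standard dissipativity argument of infinite ergodic theory (see [1]).

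**Proposition 4.3.** *If $E$ is a Borel set with $\int_E\rho<\infty$, then almost every orbit visits $E$ only finitely often.*

*Proof.* For Borel $g\ge0$, the area formula, (4.3) and Lemma 4.1(2) give
$$\int(g\circ T)\frac\rho\theta=\frac12\int\big((g\rho)\circ T\big)|\det T'|\le\int g\rho .$$
Put $g_k:=1_E\circ T^k$ and $\nu:=\rho(\theta^{-1}-1)$. Then
$$\int g_{k+1}\nu+\int g_{k+1}\rho\le\int g_k\rho .$$
Summing over $k$ yields $\int\sum_{k\ge1}g_k\,\nu\le\int_E\rho<\infty$. Since $\nu>0$ almost everywhere, $\sum_kg_k$ is finite almost everywhere. ∎

### Convergence

**Theorem 4.4.** *For every triangle, $CC_{\mathcal S}$ is proper over an open set of full measure on which the method converges quadratically to the incenter or to an excenter.*

*Proof.* The union of the basins of the four centers under $T$ is open and forward invariant. We show that it has full measure.

The function $\rho$ is bounded on every closed disc disjoint from the bisectors. Near the vertex $A:=H_1\cap H_2$,
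$$\rho\le C\,\frac{|y_1|+|y_2|}{|y_1^2-y_2^2|}=\frac{C}{\big||y_1|-|y_2|\big|}.$$
So, for each integer $p\geq1$, it is integrable over the part of a small disc about $A$ where $\big||y_1|-|y_2|\big|\ge(|y_1|+|y_2|)/p$. The same holds at the other vertices.

Apply Proposition 4.3 to countably many of these sets. Almost every orbit $(x_k)$ then has the following two properties, where $\omega$ is its set of cluster points in $\mathbb R^2$.

- (a) The set $\omega$ lies on the six bisectors.
- (b) Along any subsequence tending to $A$, we have $|y_2/y_1|\to1$, and likewise at the other vertices.

Suppose that such an orbit does not converge to a center. Since the centers are attracting, the closed set $\omega$ contains none of them.

**Step 1: distant points.** By Lemma 4.1(1), $D(x)=\alpha\|x\|^2+O(\|x\|)$. Hence $x^*$ is bounded for large $x$, and there is $R>0$ such that $\|Tx-x/2\|\le R$ whenever $\|x\|\ge4R$. While the orbit stays in this region, each step multiplies its norm by a factor in $[\frac14,\frac34]$, and $\|x_{k+p}-2^{-p}x_k\|\le2R$.

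Therefore $\omega\ne\varnothing$. Moreover, if a subsequence tends to infinity with limiting direction $v$, then $\omega$ contains arbitrarily distant points within $2R$ of the line $\mathbb Rv$.

**Step 2: points on a bisector.** Let $L:=\{y_2=sy_1\}$, where $s=\pm1$. Choose an affine parameter $t$ on $L$ that equals $\pm1$ at the two centers on $L$. On $L$, the polynomial $y_1^2-y_3^2$ is a nonzero multiple of $t^2-1$, and
$$D=y_1\big((sw_1+w_2)y_3+sw_3y_1\big).$$
The last factor is a nonzero multiple of the derivative of $y_1^2-y_3^2$ along $L$, hence of $t$. Thus $D$ vanishes on $L$ only at $A$ and at $t=0$. These points coincide exactly when $sw_1+w_2=0$.

Elsewhere, (2.1) and (2.2) show that $T$ maps $L$ into itself and acts as $\phi(t):=\frac12(t+1/t)$. The $\phi$-orbit of any $t\ne0$ avoids $0$ and converges to $\pm1$. Also, $Tz\in\omega$ whenever $z\in\omega$ and $D(z)\ne0$. Since $\omega$ contains no center, we conclude:

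$(\ast)$ If $z\in\omega\cap L$ and $t(z)\ne0$, then the $\phi$-orbit of $t(z)$ contains $t(A)$, and $A\in\omega$.

The same holds on the other bisectors.

**Step 3: $\omega$ contains no vertex.** Suppose that $x_k\to A$ along a subsequence. By (b), we may assume that $y_2/y_1\to s\in\{\pm1\}$ along it. Let $L$ be the corresponding bisector. Then $D/y_1\to(sw_1+w_2)y_3(A)$.

If $sw_1+w_2\ne0$, then $y(x_k^*)\to(s,1,0)/(sw_1+w_2)$. The same limit arises when $A$ is approached along $L$. So $\omega$ contains the point of $L$ with parameter $\phi(t(A))$. By $(\ast)$, $t(A)$ is periodic under $\phi$. This is impossible, because $A$ is not a center.

If $sw_1+w_2=0$, then $t(A)=0$. Now $|y_2(x_k^*)|\to\infty$ and $y_3(x_k^*)/y_2(x_k^*)\to0$. So $x_{k+1}$ tends to infinity in a direction parallel to $H_3$. By Step 1, $\omega$ contains arbitrarily distant points on which $y_3$ is bounded. In the present case $L$ is parallel to $H_3$, and no other bisector is. By (a), $\omega$ therefore contains a point of $L$ with $t\ne0$. Its $\phi$-orbit avoids $t(A)=0$, which contradicts $(\ast)$.

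**Step 4: conclusion.** By (a), $(\ast)$ and Step 3, every point of $\omega$ is the point $t=0$ of a bisector and is not a vertex. In particular, $\omega$ is finite. At such a point, $D=0$ but $(y_2y_3,y_1y_3,y_1y_2)\ne0$. So a subsequence of the orbit tends to infinity, and Step 1 makes $\omega$ unbounded. This contradiction completes the proof. ∎

**Example 4.5.** A well-defined orbit need not converge. In the equilateral triangle of height $\sqrt7$, start at
$$y=\Big(\cot\frac\pi7,\ \cot\frac{2\pi}7,\ \cot\frac{4\pi}7\Big).$$
Here $D\ne0$, and (2.1) is solved by $\lambda=-1$ and a cyclic shift of $y$. The orbit has period three.

**Corollary 4.6.** *Let $F:\mathbb R^2\to\mathbb R^2$ be quadratic with exactly four zeros, one of which lies inside the triangle formed by the others. Then Newton's method converges to a zero from almost every point.*

*Proof.* Let $(t_1,t_2,t_3)$ be the barycentric coordinates of the inner zero. Take a triangle with side lengths $t_2+t_3$, $t_3+t_1$ and $t_1+t_2$. Its incenter has barycentric coordinates $(t_1,t_2,t_3)$ with respect to its excenters. So an affine map carries the zeros of $F$ to the four centers. By Lemma 2.2 it conjugates $N_F$ to $T$, and Theorem 4.4 applies. ∎

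## 5 Attracting cycles in higher dimensions

We first construct an attracting cycle for a planar Newton map, and then place its plane inside the dynamics of a simplex. The cycle is created at a tangency, in the spirit of [12].

### Backward orbits

For $\beta>1$ and small $\varepsilon\ge0$, let
$$F(a,b):=(a^2-1+\varepsilon b,\ \ b^2-\beta+a).$$
For $\varepsilon>0$ this is a rescaled form of the normal form used in [9, 10]. Where $F_1,F_2\ge0$, define
$$B_{\pm\pm}(z):=z+\Big(\pm\sqrt{F_1(z)},\ \pm\sqrt{F_2(z)}\Big).$$
Let $z^-=z+h=(a^-,b^-)$ be any of these points, and suppose that $\det F'(z^-)=4a^-b^--\varepsilon\ne0$. Taylor's formula gives
$$N_F(z^-)=z,\qquad N_F'(z^-)=2F'(z^-)^{-1}\operatorname{diag}(h_1,h_2). \tag{5.1}$$

The next lemma is proved in the Appendix.

**Lemma 5.1.** *Let $a>\beta>1$ and $b\in\mathbb R$.*

1. *For small $\varepsilon\ge0$, the sequence $2^{-k}B_{++}^k(a,b)$ converges to a point of $(0,\infty)^2$. The convergence is locally uniform in $(a,b,\beta,\varepsilon)$, together with derivatives up to order two.*
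2. *Let $(U,V)$ denote the limit for $\varepsilon=0$. Then $\partial_aV>0$ and $\partial_bV>0$.*
3. *Let $\varepsilon=0$. The numbers $2^jV(W(a,b))$, where $j\in\mathbb Z$ and $W$ is a finite composition of $B_{++}$ and $B_{+-}$, are dense in $(0,\infty)$.*

### A cycle in the plane

The *diagonal points* of four points are the intersections of the three pairs of opposite lines joining them.

**Proposition 5.2.** *There are $\varepsilon>0$ and $\beta>1$ with the following properties. The map $F$ has four simple zeros, whose diagonal points are finite. The map $N_F$ has a nonconstant orbit $z_0,\dots,z_P=z_0$ such that:*

1. *$(N_F^P)'(z_0)$ is nilpotent.*
2. *Some affine function $\ell$ vanishes at two diagonal points, takes both signs on the zeros of $F$, vanishes at no $z_k$, and satisfies $|\mu|<1$, where*
$$\mu:=\prod_{k=0}^{P-1}\frac{\ell(z_k)-\ell(z_{k+1})}{\ell(z_k)} .$$

*Proof.* **Step 1: constants.** For $s\ge0$, put
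$$\zeta(s):=\sqrt{1+3s^2}-s,\qquad \Xi(s):=\zeta(s)+\sqrt{\zeta(s)^2+3+4s^2}.$$
We have $\zeta>0$ and $\zeta''>0$. The second term of $\Xi$ is convex, being the norm of a pair of nonnegative convex functions. So $\Xi''>0$. Since $\Xi'(0)<0<\Xi'(1)$, the function $\Xi$ has a minimizer $s_0\in(0,1)$. Set
$$\zeta_0:=\zeta(s_0),\qquad \beta_0:=\Xi(s_0),\qquad \sigma:=\beta_0+\sqrt{\beta_0^2-1},\qquad \xi_*:=\sigma+\sqrt{\sigma^2-1},$$
and $p_0:=(\sigma,0)$. Then $1<\beta_0<\sigma<\xi_*$ and $1+\xi_*^2=2\sigma\xi_*$.

Take $\beta=\beta_0$ and $\varepsilon=0$ for the moment. The function $\xi\mapsto(1+\xi^2)V(\xi,0)$ is continuous and strictly increasing. By Lemma 5.1(3), there are $\xi_0$ arbitrarily close to $\xi_*$, and $j$, $W$, $\kappa_0>0$, such that
$$2^j\kappa_0V(Wp_0)=1+\xi_0^2,\qquad \kappa_0V(\xi_0,0)=1+s_0^2. \tag{5.2}$$
Steps 4 and 5 determine how close $\xi_0$ must be. We fix these data and then let an integer $r$ tend to infinity.

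**Step 2: a backward chain.** Let $(z,\kappa,\beta)$ range over a small neighborhood of $(p_0,\kappa_0,\beta_0)$, and set $\varepsilon:=\kappa2^{-r}$. We also use the coordinate $Y:=\varepsilon b$, writing $[a,Y]$ for points in these coordinates. All limits of maps in this step hold in $C^2$.

Put $X_j:=B_{-+}B_{++}^{\,r+j-1}$. Lemma 5.1(1) and the identity
$$a-\sqrt{a^2-1+Y}=\frac{1-Y}{a+\sqrt{a^2-1+Y}}$$
show, for a starting point $z'$ with first coordinate greater than $\beta$, that
$$X_jz'\to[0,Y_\infty],\quad Y_\infty:=2^j\kappa V(z'),\qquad ab\to\Big(1-\frac{Y_\infty}2\Big)\frac{V(z')}{U(z')}\ \text{ at }X_jz'. \tag{5.3}$$
Next, consider a point $[a,Y]$ with $Y>0$ and $a^2-1+Y>0$. There
$$B_{\pm+}[a,Y]\to\big[a\pm\sqrt{a^2-1+Y},\ 2Y\big],\qquad B_{+-}[a,Y]\to\big(a+\sqrt{a^2-1+Y},\ 0\big).$$
The second coordinate $b^-$ of $B_{+-}[a,Y]$ satisfies
$$\frac{b^-}\varepsilon=\frac{\beta-a}{Y+\sqrt{Y^2+\varepsilon^2(a-\beta)}}\to\frac{\beta-a}{2Y}. \tag{5.4}$$

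Define
$$G_r:=B_{+-}B_{++}B_{-+}\circ X_0\circ B_{+-}\circ X_j\circ W .$$
Define positive functions $\xi$ and $s$ of $(z,\kappa,\beta)$ by
$$1+\xi^2=2^j\kappa V(Wz),\qquad 1+s^2=\kappa V(\xi,0),$$
with $W$ evaluated at $\varepsilon=0$. In the limit, the chain defining $G_r(z)$ is
$$z\xrightarrow{X_jW}[0,1+\xi^2]\xrightarrow{B_{+-}}(\xi,0)\xrightarrow{X_0}[0,1+s^2]\xrightarrow{B_{-+}}[-s,2+2s^2]\xrightarrow{B_{++}}[\zeta(s),4+4s^2]\xrightarrow{B_{+-}}(\Xi(s),0).$$
By (5.2), $\xi=\xi_0$ and $s=s_0$ at $(p_0,\kappa_0,\beta_0)$.

At $\varepsilon=0$, the first coordinate of $Wz$ does not depend on $b$, and the second has positive derivative in $b$. Lemma 5.1(2) therefore gives $\partial_bs>0$ and $\partial_\kappa s>0$.

**Step 3: closing the chain.** Write $z=(a,b)$ and $q:=G_r(z)$. Consider the following four equations in $(a,b,\kappa,\beta)$:
$$a=q_1+\sqrt{F_1(q)},\qquad b=q_2,\qquad F_2(q)=0,\qquad \partial_b(F_2\circ G_r)=0. \tag{5.5}$$
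They converge in $C^1$ to
$$a=\Xi(s)+\sqrt{\Xi(s)^2-1},\qquad b=0,\qquad \Xi(s)=\beta,\qquad \Xi'(s)\,\partial_bs=0 .$$
The point $(p_0,\kappa_0,\beta_0)$ solves the limiting system, and this solution is nondegenerate. Indeed, as $\Xi'(s_0)=0$, the first three linearized equations give $\delta a=\delta b=\delta\beta=0$. The fourth then gives $\Xi''(s_0)\,\partial_bs\,\partial_\kappa s\,\delta\kappa=0$.

Hence, for large $r$, system (5.5) has a solution $(p,\kappa,\beta)$ tending to $(p_0,\kappa_0,\beta_0)$. Its first three equations say that $p=q+(\sqrt{F_1(q)},0)=B_{++}q$. So the chain closes up. It is nonconstant because $p\ne q$. Let $P$ be its length.

**Step 4: the chain is an orbit with nilpotent derivative.** We check that $4ab\ne\varepsilon$ at every point of the chain when $r$ is large.

- At $p$ and $q$, (5.4) shows that $4ab/\varepsilon$ has a limit of at least $\beta_0(\beta_0-\zeta_0)/(2+2s_0^2)$. This exceeds $1$, since $\beta_0>\beta_0-\zeta_0>\sqrt{3+4s_0^2}$.
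- At the point near $(\xi_0,0)$, the limit of $4ab/\varepsilon$ is $2\beta_0\xi_0/(1+\xi_0^2)$. For $\xi_0$ near $\xi_*$, this is near $\beta_0/\sigma<1$.
- At the outputs of $X_j$ and $X_0$, the product $ab$ has a nonzero limit by (5.3), because $1+s_0^2<2<1+\xi_0^2$.
- At all other points, $|a|$ and $|b|$ are bounded away from zero.

By (5.1), the reversed chain is an orbit of $N_F$. It starts at $z_0=p$, and $z_1=q$.

Since $h_2=0$ at $p$, (5.1) gives $N_F'(p)e_2=0$. Differentiating $F_2\circ N_F=h_2^2$ at $p$ shows that the range of $N_F'(p)$ lies in the line $\ker F_2'(q)$.

Now $N_F^{P-1}\circ G_r=\mathrm{Id}$ near $p$. So $\partial_bG_r(p)$ is nonzero, and $(N_F^{P-1})'(q)$ maps it to $e_2$. By the last equation of (5.5), this vector spans $\ker F_2'(q)$. Hence the range of $(N_F^P)'(p)$ lies in $\mathbb Re_2$, which lies in its kernel. This proves (1).

**Step 5: the function $\ell$.** For large $r$, the map $F$ has four simple zeros, tending to
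$$\big(1,\pm\sqrt{\beta_0-1}\big)\quad\text{and}\quad\big(-1,\pm\sqrt{\beta_0+1}\big).$$
Two diagonal points tend to $(1/\sigma,0)$ and $(\sigma,0)$.

To find the third, use the coordinates $[a,Y]$, in which the zeros lie on the parabola $Y=1-a^2$. The chord through the two zeros near $a=1$ tends to the tangent at $[1,0]$. The chord through the other two tends to the tangent at $[-1,0]$. So the third diagonal point tends to $[0,2]$.

Let $\ell$ vanish at this point and at the diagonal point near $(1/\sigma,0)$. After normalization, its coefficients in $[a,Y]$ converge to those of
$$a+\frac{Y/2-1}{\sigma}.$$
It therefore takes both signs on the zeros of $F$.

Shifting the denominators cyclically, $\mu$ is the product of the factors $(\ell(z^-)-\ell(z))/\ell(z)$ over all backward steps $z\mapsto z^-$. We estimate these factors and see at the same time that $\ell(z)\ne0$. The constants below do not depend on $j$, $W$ or $\xi_0$, provided that $\xi_0$ is near $\xi_*$ and $r$ is then taken large.

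- Consider the step $q\mapsto p$, the steps of $W$, and the steps $B_{++}$ inside $X_j$ and $X_0$. They form two runs, along which $a\ge\beta_0-o(1)$ and $-o(1)\le Y\le1+\xi_0^2$. Here $|\ell(z^-)-2\ell(z)|\le C$ and $\ell(z)\ge a-1$, while $a-1$ at least doubles at each step. Each factor has modulus at most $1+C/(a-1)$, so their product is bounded by a constant.
- In the last step of $X_j$ and of $X_0$, we have $\ell(z)\to\infty$ while $\ell(z^-)$ stays bounded. These two factors tend to $-1$.
- In the last three steps of $G_r$, the value $\ell(z)$ tends to the nonzero numbers
$$\frac{s_0^2-1}{2\sigma},\qquad \frac{s_0^2}{\sigma}-s_0,\qquad \zeta_0+\frac{1+2s_0^2}{\sigma}.$$
These three factors are bounded by a constant.
- The remaining step goes from near $[0,1+\xi_0^2]$ to near $(\xi_0,0)$. Its factor tends to $(2\sigma\xi_0-1-\xi_0^2)/(\xi_0^2-1)$, which vanishes when $\xi_0=\xi_*$.

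Thus $\limsup_{r\to\infty}|\mu|\le C'|\xi_0-\xi_*|$. Choosing $\xi_0$ close enough to $\xi_*$ proves (2). ∎

### Simplices

**Theorem 5.3.** *For every $n\ge3$, there is a nonempty open set of simplices in $\mathbb R^n$ for which $CC_{\mathcal S}$ has a nonconstant attracting periodic orbit. For these simplices, $CC_{\mathcal S}$ is proper over a nonempty open set on which the method diverges.*

*Proof.* Take $F$ and $\ell$ from Proposition 5.2. The zeros of $F$ form a projective frame. So there is a basis $\ell_1,\ell_2,\ell_3$ of the affine functions in which they have homogeneous coordinates $(\pm1:\pm1:1)$. The diagonal points are then the three coordinate points, and we may assume that $\ell_3$ is a multiple of $\ell$.

Write $1=\sum w_i\ell_i$. Each $w_i$ is nonzero because the diagonal points are finite. After sign changes, each is positive. Moreover, $w_3<w_1+w_2$, since otherwise $\ell_3$ would be positive at all four zeros. By Lemma 2.2, the map $(\ell_1,\ell_2,\ell_3)$ conjugates $N_F$ to $N_w$.

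Put $d:=w_3-(m-4)$ and
$$\tilde w:=(w_1,\ w_2,\ \underbrace{1,\dots,1}_{m-4},\ K+d,\ -K).$$
Then $\sum_{i\ge3}\tilde w_i=w_3$ and $|d|<w_1+w_2+m-4$.

Choose a basis $u_1,\dots,u_{m-2}$ of $\mathbb R^{n-1}\times\{0\}$, consisting of unit vectors so close together that $v:=\sum_{i\le m-2}\tilde w_iu_i$ has $\|v\|>|d|$. For large $K$, the numbers $\|v\|$, $K+d$ and $K$ are the side lengths of a nondegenerate triangle. So there are unit vectors $u_{m-1},u_m\in\operatorname{span}\{v,e_n\}$, not parallel to $v$, with $\sum\tilde w_iu_i=0$. Choose the $\eta_i$ so that $\sum\tilde w_i\eta_i=-1$. The resulting hyperplanes bound a simplex with weights $\tilde w$.

The plane $\{y_3=\dots=y_m\}$ in $\Pi_{\tilde w}$ is a copy of $\Pi_w$. On it, $D_{\tilde w}=y_3^{m-3}D_w$. Where this is nonzero, (2.1) shows that $N_{\tilde w}$ restricts to $N_w$. By Propositions 2.1 and 5.2, the cycle is therefore an orbit of $CC_{\mathcal S}$.

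Near the cycle, for $i>3$,
$$c_i-c_3=\frac12\Big(1-\frac{\lambda}{y_iy_3}\Big)(y_i-y_3).$$
On the plane, the coefficient of $y_i-y_3$ equals $(y_3-c_3)/y_3$. So the derivative of the $P$th iterate has eigenvalues $0,0,\mu,\dots,\mu$, and the cycle is attracting. By the implicit function theorem, it persists under small perturbations of the simplex. Its basin is the required open set. ∎

**Corollary 5.4.** *There is a nonempty open set of quadratic maps $\mathbb R^2\to\mathbb R^2$ with four real zeros for which Newton's method diverges on a nonempty open set. Hence [9, Conjecture 2(3)] is false.*

*Proof.* The four simple zeros and the attracting cycle of Proposition 5.2 persist under perturbation of $F$. ∎

The results on $CC_{\mathcal S}$ combine into the following answer to our question.

**Theorem 5.5.** *Let $n\ge2$. For every simplex in $\mathbb R^n$, the method induced by the facet projectors converges to the incenter from all interior points. It converges from almost every point of $\mathbb R^n$, for every simplex, if and only if $n=2$.*

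The simplices of Theorem 5.3 come from a limiting argument. We do not know whether the regular tetrahedron has the almost everywhere convergence property.

## Appendix

### Proof of Lemma 4.2

Discarding a null set, assume that $D\Delta y_1y_2y_3$ is nonzero at both $x$ and $Tx$. Then $\lambda\ne0$ and $h(x)\ne0$.

Suppose that $h(Tx)=\tau h(x)$. By (2.1) at $Tx$, the number $c_i^2-2\tau c_ih_i$ does not depend on $i$. Since $2c_i=y_i+\lambda/y_i$ and $2h_i=y_i-\lambda/y_i$, neither does
$$(1-2\tau)y_i^2+(1+2\tau)\lambda^2/y_i^2 .$$
This is impossible for three distinct values $y_i^2$. So the two vectors are linearly independent.

For the identity, let $Q(a,b):=\sum w_i(a_jb_k+a_kb_j)$ and $c^\#_i:=c_jc_k$. Polarizing Lemma 4.1(1) and using (2.2) at $Tx$, we get
$$4\alpha D(c)\langle h(Tx),h(x)\rangle=D(c)Q(c,\hat h)-Q(c^\#,\hat h). \tag{A.1}$$

Put
$$t_i:=h_i/c_i,\qquad a_i:=w_ic_i,\qquad C:=c_1c_2c_3,\qquad M:=\sum a_it_i^2,$$
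and let $e_1,e_2,e_3$ be the elementary symmetric functions of the $t_i$. Then
$$\sum a_i=1,\qquad \sum a_it_i=0,\qquad \sum a_it_i^3=e_1M+e_3 .$$
By (4.1), $c_i^2=\lambda/(1-t_i^2)$, and so $w_i/c_i=a_i(1-t_i^2)/\lambda$. It follows that
$$D(c)=\frac C\lambda(1-M),\qquad Q(c,\hat h)=\frac C\lambda\sum a_i(1-t_i^2)(e_1-t_i)=\frac C\lambda(e_1+e_3).$$
Furthermore,
$$Q(c^\#,\hat h)=\sum(1-a_i)c_ih_i=\frac{C^2}{\lambda^2}\sum(1-a_i)g_i,$$
where
$$g_i:=t_i(1-t_j^2)(1-t_k^2)=(1-e_1^2+2e_2)t_i+t_i^3+e_3(t_i^2-e_1t_i+e_2).$$
We have
$$\sum g_i=e_1-e_1e_2+3e_3+e_2e_3,\qquad \sum a_ig_i=M(e_1+e_3)+e_3+e_2e_3 .$$
Hence the right side of (A.1) equals
$$\frac{C^2}{\lambda^2}(e_1e_2-e_3)=\frac{C^2}{\lambda^2}\prod_{i<j}(t_i+t_j)=\frac1{\lambda^2}\prod_{i<j}(c_ih_j+c_jh_i).$$

On the other hand,
$$c_i^2-c_j^2=(y_i^2-y_j^2)\,\frac{c_ih_j+c_jh_i}{2y_iy_j},\qquad y_1y_2y_3=\lambda D(y).$$
So the right side of (A.1) also equals $8D(y)^2\Delta(c)/\Delta(y)$. Multiplying (A.1) by $\|h(x)\|^2/(4D(y)\Delta(c))$ and applying Lemma 4.1(3) gives the identity. ∎

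### Proof of Lemma 5.1

(1): Let $(a_k,b_k):=B_{++}^k(a,b)$. For small $\varepsilon$ we have $a_1>\beta$ and $b_1>0$. From then on, $a_k-1$ and $b_k$ at least double at each step. The rescaled points $(\tilde a_k,\tilde b_k):=2^{-k}(a_k,b_k)$ satisfy
$$2\tilde a_{k+1}=\tilde a_k+\sqrt{\tilde a_k^2-4^{-k}+\varepsilon2^{-k}\tilde b_k},\qquad 2\tilde b_{k+1}=\tilde b_k+\sqrt{\tilde b_k^2+2^{-k}\tilde a_k-4^{-k}\beta}.$$
For $\varepsilon\le1$ and $k\ge1$, the number $M_k:=\max\{1,\tilde a_k,\tilde b_k\}$ therefore obeys $M_{k+1}\le(1+2^{-k/2})M_k$. So the rescaled orbit stays in a compact subset of $(0,\infty)^2$, locally uniformly in the data.

Near this set, the $k$th rescaled step differs from the identity by $O(2^{-k})$ in $C^3$, parameters included. These errors are summable, so the compositions converge in $C^2$.

(2): For $\varepsilon=0$, $a_{k+1}$ depends only on $a_k$, with positive derivative. Also $\partial b_{k+1}/\partial a_k>0$, and
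$$\frac12\,\frac{\partial b_{k+1}}{\partial b_k}=\frac12\Big(1+\frac{b_k}{\sqrt{b_k^2+a_k-\beta}}\Big)$$
is positive and equal to $1-O(2^{-k})$. The infinite product of these numbers is positive, and both inequalities follow.

(3): Now allow both branches $B_{+\pm}$. The sequence $a_k$ does not depend on the signs. The numbers $d_k:=\sqrt{a_k-\beta}$ increase, and $d_k^2/2^k$ has a positive limit.

The two choices of $b_{k+1}$ are the two solutions of $2b_k=b_{k+1}-d_k^2/b_{k+1}$. Write $b_{k+1}=d_k\cot\vartheta_k$ with $\vartheta_k\in\mathbb R/\pi\mathbb Z$. For $k\ge1$ the relation becomes
$$\cot\vartheta_{k-1}=\frac{d_k}{d_{k-1}}\cot2\vartheta_k .$$
Thus $\vartheta_k\mapsto\vartheta_{k-1}$ is a double covering of the circle. Its derivative is at least $2d_{k-1}/d_k$, which tends to $\sqrt2$. The attainable values of $\vartheta_k$ are the full preimage of the attainable values of $\vartheta_{k-1}$, so their largest gap tends to zero. Consequently, the attainable values of $b_k/d_k$ become dense in every bounded interval as $k\to\infty$.

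Fix $R\ge1$, suppose that $b_k\ge Rd_k$, and continue with $B_{++}$. For $i\ge k$,
$$1\le\frac{b_{i+1}}{2b_i}\le1+\frac{d_i^2}{4b_i^2}\le1+C\,2^{k-i}R^{-2},$$
with $C$ independent of $k$ and $R$. Hence $V(a_k,b_k)=b_k\big(1+O(R^{-2})\big)$, uniformly in $k$.

Let $b_k/d_k$ range over its attainable values in $[R,2R]$. Taking first $R$ and then $k$ large shows that the numbers $\log_2V(W(a,b))$ are dense modulo $1$. This proves (3). ∎
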